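# A Short Proof of Weak Convergence for the Relaxed Forward-Backward Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weak convergence theorem of Jiao and Wang for the relaxed forward-backward method with summable errors. The problem is to find a zero, assumed to exist, of the sum of an inverse strongly monotone and a maximal monotone operator. The theorem is false if its hypotheses are read literally, so we use the ones its original proof invokes: the step sizes stay away from zero, and the relaxation parameters stay away from the ends of their range. One elementary inequality, applied twice, replaces the theory of averaged operators and the demiclosedness principle. The same inequality proves their second theorem, in their parameter range and for step sizes bounded away from zero, without assuming that the step sizes have bounded variation.

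## 1. Introduction

Many problems in convex optimization and variational inequalities ask for a point $x$ of a real Hilbert space $\mathscr H$ such that

$$0\in Ax+Bx, \tag{1}$$

where $A$ is single-valued and $\kappa$-inverse strongly monotone and $B$ is maximal monotone. Forward-backward splitting [1, 2] approaches (1) by iterating

$$T_r:=(I+rB)^{-1}(I-rA). \tag{2}$$

Combettes [3] allowed variable step sizes, relaxation and errors, and Jiao and Wang [4] admitted relaxation parameters larger than one. Wider parameter ranges appear in [5–8].

The earlier proofs known to us follow two routes. The first, used in [4, 6], shows that $T_r$ is averaged by a composition rule, compares different step sizes, and applies the demiclosedness principle. The second, used in [7, 8], derives Fejér monotonicity directly. It then identifies weak cluster points through the maximality of a sum of operators and the weak-strong closedness of its graph. Both routes end with an Opial-type lemma. The description of the limit in [4] needs a further lemma on projections of quasi-Fejér sequences.

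Our observation is that the computation behind Fejér monotonicity is no longer if the solution is replaced by an arbitrary point, at which a fixed step size is used. The resulting inequality also identifies the weak cluster points, so none of the operator theory just listed is needed. One further estimate gives both the uniqueness of the cluster point and its description by projections.

Section 2 proves the inequality. Section 3 explains the necessary correction to the hypotheses of the main theorem of [4] and proves both convergence theorems of that paper. Section 4 treats projection methods.

## 2. Preliminary and Notation

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the nearest point map onto a nonempty closed convex set $C$. Our standing assumptions are:

(i) $A:\mathscr H\to\mathscr H$ is $\kappa$-inverse strongly monotone ($\kappa$-ism) for some $\kappa>0$, that is, $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y$;

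(ii) $B:\mathscr H\to2^{\mathscr H}$ is maximal monotone;

(iii) $\Omega:=(A+B)^{-1}(0)\neq\emptyset$.

By Minty's theorem [9], $(I+rB)^{-1}$ is single-valued and everywhere defined for $r>0$. This makes (2) meaningful and is our only use of maximality.

Replacing $(A,B,r)$ by $(2\kappa A,\,2\kappa B,\,r/(2\kappa))$ changes neither the map (2) nor $\Omega$. **In the proofs we therefore take $\kappa=1/2$.** Define the residuals

$$G_r:=\frac{I-T_r}{r},\qquad G:=G_1 .$$

By (2), $G_rx=0$ if and only if $x\in\Omega$, and

$$G_rx-Ax\in B(x-rG_rx). \tag{3}$$

**Lemma 1.** *Let $\kappa=1/2$. For all $x,y\in\mathscr H$ and $r>0$,*

$$\|G_rx-Gy\|^2\le2\langle G_rx-Gy,\,x-y\rangle+(1-r)^2\|G_rx\|^2. \tag{4}$$

*Proof.* Put $v=G_rx-Gy$, $a=Ax-Ay$ and $c=(1-r)G_rx$. By (3) and the monotonicity of $B$, we have $\langle v-a,\,x-y-v+c\rangle\ge0$. Since $2\langle a,x-y\rangle\ge\|a\|^2$, it follows that

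$$2\langle v,x-y\rangle\ge\|a\|^2+2\langle v-a,v-c\rangle=\|v\|^2-\|c\|^2+\|v-a-c\|^2 .$$

Dropping the last square gives (4). □

In particular, $y\in\Omega$ if and only if $\|Gx\|^2\le2\langle Gx,x-y\rangle$ for all $x$: take $r=1$ in (4) for one direction and $x=y$ for the other. These conditions are affine and continuous in $y$, so $\Omega$ is closed and convex.

**Lemma 2.** *Let $s_n,\delta_n\ge0$ satisfy $s_{n+1}\le s_n+\delta_n$ and $\sum_n\delta_n<\infty$. Then $(s_n)$ converges, and its limit is at most $s_n+\sum_{k\ge n}\delta_k$ for every $n$.*

*Proof.* The sequence $s_n+\sum_{k\ge n}\delta_k$ is nonnegative and nonincreasing, and the tails of the series tend to zero. □

## 3. Weak Convergence Theorem

Given $x_0\in\mathscr H$, step sizes $r_n\ge0$ (with $T_0:=I$), relaxation parameters $\alpha_n$ and errors $e_n$, consider

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{r_n}x_n+e_n. \tag{5}$$

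Jiao and Wang assume $\sum_n\|e_n\|<\infty$ and work in the range

$$0\le r_n\le2\kappa,\qquad 0\le\alpha_n\le\frac{4\kappa}{2\kappa+r_n}. \tag{6}$$

The proof of their main result [4, Theorem 6] uses, at its displays (20) and (21), the conditions

$$\liminf_n r_n>0,\qquad\liminf_n\alpha_n>0,\qquad\liminf_n\Big(\frac{4\kappa}{2\kappa+r_n}-\alpha_n\Big)>0. \tag{7}$$

The statement there omits the first condition and has upper limits in the other two. Each discrepancy makes the literal statement false. Indeed, let $\mathscr H=\mathbb R$, $A=I$, $\kappa=1$, $B=0$, $e_n=0$ and $x_0=1$, so that $\Omega=\{0\}$ and $x_{n+1}=(1-\alpha_nr_n)x_n$.

- If $\alpha_n=1$ and $r_n=2^{-n-2}$, then $x_n\ge1/2$ for all $n$.
- If $r_n=2$ and $\alpha_n$ alternates between $0$ and $1$, then $|x_n|=1$ for all $n$.

We therefore read [4, Theorem 6] with hypotheses (6) and (7). Set

$$\sigma_n:=\alpha_n\Big(2-\frac{r_n}{2\kappa}-\alpha_n\Big).$$

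With $t=r/(2\kappa)\in[0,1]$ we have

$$2-\frac r{2\kappa}-\frac{4\kappa}{2\kappa+r}=\frac{t(1-t)}{1+t}\ge0. \tag{8}$$

Hence (6) and (7) imply (C1)–(C3) below, and the next theorem contains that result.

**Theorem 3.** *In addition to* (i)–(iii), *assume that*

(C1) $\liminf_n r_n>0$;

(C2) $0\le\alpha_n\le2-r_n/(2\kappa)$;

(C3) $\liminf_n\sigma_n>0$;

(C4) $\sum_n\|e_n\|<\infty$.

*Then, for the iteration* (5), *the projections $P_\Omega x_n$ converge strongly to a point $x^*\in\Omega$, and $x_n\rightharpoonup x^*$.*

*Proof.* Take $\kappa=1/2$. After discarding finitely many terms, $\rho\le r_n\le2$ for some $\rho>0$. With $g_n:=G_{r_n}x_n$, the iteration reads $x_{n+1}=x_n-\alpha_nr_ng_n+e_n$.

*Step 1: apply (4) at a solution.* For $y=z\in\Omega$, inequality (4) gives $2\langle g_n,x_n-z\rangle\ge r_n(2-r_n)\|g_n\|^2$. Expanding $\|x_n-z-\alpha_nr_ng_n\|^2$, we obtain

$$\|x_{n+1}-e_n-z\|^2\le\|x_n-z\|^2-\sigma_nr_n^2\|g_n\|^2. \tag{9}$$

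Thus $\|x_{n+1}-z\|\le\|x_n-z\|+\|e_n\|$. By Lemma 2, the limit $\ell(z):=\lim_n\|x_n-z\|$ exists and, for all $n$ and all $z\in\Omega$,

$$\ell(z)\le\|x_n-z\|+\varepsilon_n,\qquad\text{where }\varepsilon_n:=\sum_{k\ge n}\|e_k\|. \tag{10}$$

Both squared distances in (9) tend to $\ell(z)^2$, so $g_n\to0$ by (C3).

*Step 2: apply (4) at a cluster point.* The sequence $(x_n)$ is bounded, so it has weak cluster points. Let $x^*$ be any of them, say $x_{n_j}\rightharpoonup x^*$. In (4) take $x=x_{n_j}$, $r=r_{n_j}$ and $y=x^*$. The left side tends to $\|Gx^*\|^2$ and the right side to $0$. Hence $x^*\in\Omega$.

*Step 3: identify the limit.* For $z\in\Omega$, expanding $\|(x_{n_j}-x^*)+(x^*-z)\|^2$ and passing to the limit gives $\ell(z)^2=\ell(x^*)^2+\|z-x^*\|^2$. Take $z=P_\Omega x_n$. By (10) and $\|x_n-P_\Omega x_n\|\le\|x_n-x^*\|$,

$$\|P_\Omega x_n-x^*\|^2\le\big(\|x_n-x^*\|+\varepsilon_n\big)^2-\ell(x^*)^2\longrightarrow0 .$$

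So every weak cluster point of the bounded sequence $(x_n)$ equals $\lim_nP_\Omega x_n$, and $x_n\rightharpoonup x^*$. □

The second result of Jiao and Wang [4, Theorem 7] keeps (6), (C1) and (C4), and assumes

$$\sum_n\alpha_n\Big(\frac{4\kappa}{2\kappa+r_n}-\alpha_n\Big)=\infty,\qquad\sum_n|r_{n+1}-r_n|<\infty .$$

By (8), the first condition implies $\sum_n\sigma_n=\infty$. Two more uses of (4) show that the second condition is unnecessary.

**Theorem 4.** *Assume* (i)–(iii), (6), (C1), (C4) *and $\sum_n\sigma_n=\infty$. Then the conclusion of Theorem 3 holds.*

*Proof.* Keep the notation of the preceding proof, so that now $\rho\le r_n\le1$. Condition (C2) holds by (8), and (C3) was used only to show that $g_n\to0$. It suffices to prove this again.

The sequence $(x_n)$ is bounded, and the left side of (9) is at least $\|x_{n+1}-z\|^2-2\|x_{n+1}-z\|\,\|e_n\|$. Summing (9) therefore gives

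$$\sum_n\sigma_n\|g_n\|^2<\infty. \tag{11}$$

Put $d_n:=\|Gx_n\|$. Inequality (4) with $x=y=x_n$ gives

$$\|g_n-Gx_n\|\le(1-r_n)\|g_n\|,\qquad\text{hence}\qquad\rho\|g_n\|\le d_n\le2\|g_n\|. \tag{12}$$

Inequality (4) with $r=1$ says that $T_1=I-G$ is nonexpansive. In particular $d_n\le2\|x_n-z\|$ for $z\in\Omega$, so $(d_n)$ and $(g_n)$ are bounded.

Let $\lambda_n:=\alpha_nr_n$. By (6), $\lambda_n\in[0,1]$. By (6) and (8), $2-r_n-\alpha_n\ge r_n(1-r_n)/2$, so $\lambda_n(1-r_n)\le2\sigma_n$. Setting $u_n:=\lambda_n(Gx_n-g_n)+e_n$ and using (12), we get

$$x_{n+1}=x_n-\lambda_nGx_n+u_n,\qquad\|u_n\|\le2\sigma_n\|g_n\|+\|e_n\|.$$

Since $T_1$ is nonexpansive,

$$\begin{aligned}d_{n+1}&\le\|x_{n+1}-T_1x_n\|+\|x_{n+1}-x_n\|\\&\le(1-\lambda_n)d_n+\lambda_nd_n+2\|u_n\|\\&\le d_n+4\sigma_n\|g_n\|+2\|e_n\|.\end{aligned} \tag{13}$$

Square this, and use $d_n\le2\|g_n\|$, $\sigma_n\le\alpha_n(2-\alpha_n)\le1$ and boundedness. For some constant $M$,

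$$d_{n+1}^2\le d_n^2+32\sigma_n\|g_n\|^2+M\|e_n\|.$$

By (11) and Lemma 2, $(d_n^2)$ converges. Its limit is $0$, because $\sum_n\sigma_nd_n^2<\infty$ while $\sum_n\sigma_n=\infty$. Now (12) gives $g_n\to0$. □

*Remark 5.* Theorem 4 shows that one of the last two lower limits in (7), either one, may be replaced by an upper limit.

Its series condition cannot be weakened. Let $\kappa=1/2$, and let the parameters satisfy (6) with $\sum_n\sigma_n<\infty$. For $\mathscr H=\mathbb R$, $A=2I$ and $B=0$, iteration (5) is $x_{n+1}=(1-2\lambda_n)x_n+e_n$. Since

$$\lambda_n(1-\lambda_n)=\lambda_n(1-r_n)^2+r_n^2\sigma_n\le(2-2r_n+r_n^2)\sigma_n\le2\sigma_n,$$

we have $(1-2\lambda_n)^2\ge1-8\sigma_n$. Choose $N\ge1$ with $\sum_{n\ge N}\sigma_n\le1/16$. Take $x_0=0$, $e_{N-1}=1$ and all other errors zero. Then $x_n^2\ge1/2$ for all $n\ge N$, although $\Omega=\{0\}$. Santamaria [10] proves a necessity result of this kind for extended Douglas-Rachford splitting with fixed step sizes.

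*Remark 6 (earlier work).* The contribution of Theorem 3 is its proof. For $r_n<2\kappa$, weak convergence in this relaxation range is essentially contained in [5, 6], and step sizes up to $4\kappa$ are treated in [7, 8]. For a constant step size and no errors, the condition $\sum_n\sigma_n=\infty$ is known to suffice in a range larger than (6) [8, Corollary 3.4]. We have not found Theorem 4, with no restriction on the variation of $(r_n)$, in the literature.

Several ingredients are borrowed.

- Lemma 1 adapts the computation of [7, Theorem 1], where the second point is a solution, and of [8, Lemma 3.2 and Theorem 3.3], where the two step sizes agree.
- Its case $x=y$ is a step size comparison of the kind in [4, Lemma 3(iii)]. A different estimate involving two points and two step sizes is used in [11] to study evolution equations.
- The identity in Step 3 goes back to Opial [12]. That step is a compressed form of the known link between weak limits, projections and asymptotic centers; see [13, Fact 3.3].
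- Lemma 2 is standard, and (13) is the usual residual estimate for an inexact Mann iteration.

## 4. Application

Let $C\subseteq\mathscr H$ be nonempty, closed and convex, and let $B$ be its normal cone operator. Then $B$ is maximal monotone, $(I+rB)^{-1}=P_C$ for $r>0$, and (1) becomes the variational inequality

$$x\in C,\qquad\langle Ax,z-x\rangle\ge0\quad\text{for all }z\in C. \tag{14}$$

Theorems 3 and 4 give the following result.

**Corollary 7.** *Let $A$ be $\kappa$-ism, and let the solution set $\Omega$ of* (14) *be nonempty. Assume* (C1), *and assume either* (C2) *and* (C3), *or* (6) *and $\sum_n\sigma_n=\infty$. Then the iterates*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C(x_n-r_nAx_n)$$

*converge weakly to $\lim_nP_\Omega x_n$.*

Now let $f:\mathscr H\to\mathbb R$ be convex and differentiable. If $\nabla f$ is $(1/\kappa)$-Lipschitz, then it is $\kappa$-ism by the Baillon-Haddad theorem [14, Corollaire 10]. For $A=\nabla f$, the solutions of (14) are exactly the minimizers of $f$ over $C$.

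**Corollary 8.** *Let $f$ be convex with a $(1/\kappa)$-Lipschitz gradient, and let $\Omega=\arg\min_Cf$ be nonempty. Under the parameter conditions of Corollary 7, the iterates*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(x_n-r_n\nabla f(x_n)\big)$$

*converge weakly to $\lim_nP_\Omega x_n$.*

These statements contain [4, Corollaries 10–13], with Corollaries 10 and 12 read according to (7).

## References

Statement numbers in [7, 8, 13] refer to the arXiv versions.

[1] P. L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 964–979, 1979.

[2] G. B. Passty, "Ergodic convergence to a zero of the sum of monotone operators in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 72, pp. 383–390, 1979.

[3] P. L. Combettes, "Solving monotone inclusions via compositions of nonexpansive averaged operators," *Optimization*, vol. 53, pp. 475–504, 2004.

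[4] H. Jiao and F. Wang, "On an iterative method for finding a zero to the sum of two maximal monotone operators," *Journal of Applied Mathematics*, vol. 2014, Article ID 414031, 2014.

[5] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

[6] F. Cui, Y. Tang, and C. Zhu, "Convergence analysis of a variable metric forward-backward splitting algorithm with applications," *Journal of Inequalities and Applications*, vol. 2019, article 141, 2019.

[7] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM Journal on Optimization*, vol. 31, 2021; arXiv:1908.07449.

[8] F. J. Aragón-Artacho and D. Torregrosa-Belén, "A direct proof of convergence of Davis-Yin splitting algorithm allowing larger stepsizes," *Set-Valued and Variational Analysis*, vol. 30, 2022; arXiv:2108.01318.

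[9] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[10] M. Santamaria, "Sharp convergence of extended Douglas-Rachford splitting with variable relaxation," arXiv:2611.29137, 2026.

[11] A. Contreras and J. Peypouquet, "Forward-backward approximation of evolution equations in finite and infinite horizon," arXiv:1912.06225, 2019.

[12] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[13] A. Arakcheev and H. H. Bauschke, "On Opial's lemma," arXiv:2503.22004, 2025.

[14] J. B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones," *Israel Journal of Mathematics*, vol. 26, pp. 137–150, 1977.
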